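# Optimal Bounds for Provable Filter Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many filters a ReLU network must keep for its $k$ outputs to be preserved up to a factor $1\pm\varepsilon$ with probability $1-\delta$. In terms of the layer sensitivities $S^\ell$ and cumulative cancellation ratios $\Delta^{\ell\to}$, Liebenwein et al. (2020) proved that $O\big(L^2\sum_\ell(\Delta^{\ell\to})^2S^\ell\varepsilon^{-2}\log(\eta/\delta)\big)$ filters suffice for a network with $L$ layers and $\eta$ filters. We improve this to
$$O\big(B\,(\varepsilon^{-2}\log(2k/\delta)+\log B)\big),\qquad B=O\Big(\big(\textstyle\sum_\ell\Delta^{\ell\to}\sqrt{S^\ell}\big)^2\Big).$$
This saves at least a factor of order $L$, removes $\eta$, and does not require their regularity assumption on the data. The quantity $B$ is defined through Jacobians. It can be polynomial in $L$ when $\Delta^{\ell\to}$ is exponential or infinite. We also prove lower bounds for all nonnegatively reweighted subnetworks. They show that both terms are necessary, and that the combination $(\sum_\ell\Delta^{\ell\to}\sqrt{S^\ell})^2$ is optimal for every profile of sufficiently large sensitivities.

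## 1 Introduction

Large networks are expensive to store and to evaluate. Filter pruning lowers both costs by deleting whole neurons or channels, which leaves a smaller dense network. The basic theoretical question is how many filters must remain for the outputs to stay nearly unchanged.

Liebenwein, Baykal, Lang, Feldman and Rus (2020) gave an answer based on importance sampling. Under an assumption on the distribution of the activations, their main theorem preserves every output up to relative error $\varepsilon$, with probability $1-\delta$, using
$$O\Big(L^2\sum_\ell(\Delta^{\ell\to})^2S^\ell\,\varepsilon^{-2}\log(\eta/\delta)\Big)\tag{1}$$
filters. Later work has studied other error measures and other classes of networks (Appendix A). To our knowledge, (1) remains the best published bound for this guarantee.

However, the analysis behind (1) approximates each layer separately and then assumes that all errors reinforce one another. This produces the factor $L^2$ and the product $\Delta^{\ell\to}$ over the later layers. It also asks for high relative accuracy at every hidden neuron, so one pre-activation near zero can make the bound useless.

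In this paper we analyze the draws in all layers as a single martingale, whose coefficients come from the Jacobians of the original network. Variances then add across layers. Hidden neurons need only constant accuracy, and neurons near zero can be charged according to their effect on later layers. A stopping rule for the data batch replaces the distributional assumption.

We then show that the resulting dependence on the layers is not an artifact of sampling. Our main lower bound applies to every choice of filters and nonnegative multipliers, including choices in which later layers try to cancel the errors of earlier ones.

## 2 End-to-End Filter Sampling

This section gives the algorithm and its guarantees. We work with fully connected layers, where a filter is a neuron. Appendix D covers convolutions.

### 2.1 Preliminaries

Let $\phi(t)=t_+=\max\{t,0\}$. A network with $L\ge2$ layers computes $a^0=x$, $z^\ell=W^\ell a^{\ell-1}$, $a^\ell=\phi(z^\ell)$ and $f(x)=z^L\in\mathbb R^k$. The neurons of layer $\ell$ form the set $V^\ell$, and $\eta$ is the total number of neurons. Sums over $\ell$ and $v$ range over hidden layers and hidden neurons. Inputs are drawn from $\mathcal D$, and $\varepsilon,\delta\in(0,1)$. We use the convention $0/0=0$.

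**Pruning objective.** A *pruning* assigns a multiplier $c_v\ge0$ to each hidden neuron and multiplies its outgoing weights by $c_v$. Its *size* is the number of *retained* neurons, those with $c_v>0$. Write $\hat f$ for the pruned network. The pruning *fails* on $x$ if $|\hat f_i(x)-f_i(x)|>\varepsilon|f_i(x)|$ for some $i$. It is *$(\varepsilon,\delta)$-accurate* if it fails with probability at most $\delta$, over $x\sim\mathcal D$ and any randomness in its construction.

**The parameters in (1).** For $u\in V^{\ell+1}$, let $z_u^+$ and $z_u^-$ be the total magnitudes of the positive and the negative terms $w_{uv}a_v$. Let $g_{uv}(x)=|w_{uv}|a_v/z_u^\pm$, where the sign is that of the term, and put $G_v=\max_ug_{uv}$. For a batch $\mathcal S$, the empirical sensitivities are
$$\sigma_v=\max_{x\in\mathcal S}G_v(x),\qquad S^\ell=\sum_{v\in V^\ell}\sigma_v .$$
If all $\sigma_v$ in a layer vanish, we reset them to $1/|V^\ell|$. Thus $S^\ell\ge1$ always.

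The numbers $\Delta^\ell\ge1$ are such that, with probability at least $1-\delta/4$,
$$z_u^++z_u^-\le\Delta^\ell|z_u|\quad\text{for all }\ell\text{ and all }u\in V^{\ell+1}.\tag{2}$$
Put
$$\Delta^{\ell\to}=\prod_{j=\ell}^{L-1}\Delta^j,\qquad B_0=\Big(\sum_\ell\Delta^{\ell\to}\sqrt{S^\ell}\Big)^2 .$$
The bound (1) uses $|\mathcal S|=\lceil K'\log(4\eta/\delta)\rceil$ and the following assumption, in which $G_v^*$ is the essential supremum of $G_v$.

**(A)** There are constants $K\ge1$ and $K'>0$ with $\mathbb P(G_v(x)\le G_v^*/K)\le e^{-1/K'}$ for all $v$.

### 2.2 Sampling the Filters

The algorithm takes scores $s_v\ge0$ with $T^\ell:=\sum_{v\in V^\ell}s_v\ge1$, and numbers $\kappa^\ell\ge1$. Both are specified in Section 2.4. Set $T=\sum_\ell T^\ell$ and
$$B=\Big(\sum_\ell\sqrt{\kappa^\ell T^\ell}\Big)^2,\qquad\Lambda=\frac1{\varepsilon^2}\log\frac{16k}\delta+2\log\frac{1000B}{\varepsilon\delta}.$$

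> **Algorithm 1 (Prune).** Independently for each hidden layer $\ell$:
> 1. Set $\pi_v=s_v/T^\ell$ and $m^\ell=\lceil40\Lambda\sqrt{B\kappa^\ell T^\ell}\,\rceil$.
> 2. Draw $m^\ell$ neurons of $V^\ell$ independently from $\pi$.
> 3. If $v$ is drawn $j\ge1$ times, set $c_v=j/(m^\ell\pi_v)$. Otherwise set $c_v=0$.

This is the sampler of Liebenwein et al. with different sample sizes and general scores.

### 2.3 A Martingale Estimator

Let $A^\ell(x)$ be the diagonal matrix with entries $\mathbf 1[z_v>0]$ for $v\in V^\ell$. For $v\in V^\ell$ and $u\in V^j$, define
$$J_{uv}(x)=\big(W^jA^{j-1}W^{j-1}\cdots A^{\ell+1}W^{\ell+1}\big)_{uv}$$
if $j>\ell$, and $J_{uv}=0$ otherwise. If pruning changes no activation state, the error at $u$ is exactly $\sum_vJ_{uv}\hat a_v(c_v-1)$. The pruned activation $\hat a_v$ depends only on earlier layers, so this sum has a martingale structure. We control it with the following inequality.

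**Theorem 1 (Freedman, 1975).** *Let $M$ be a finite sum of martingale differences, each at most $R$ in absolute value, whose conditional variances sum to at most $\nu$ almost surely. Then for $t>0$,*
$$\mathbb P(|M|\ge t)\le2\exp\Big(-\frac{t^2}{2(\nu+Rt/3)}\Big).$$

Activation states can change, and the scores can underestimate a neuron on a new input. Appendix B bounds both effects.

### 2.4 End-to-End Sensitivity

Give each neuron a measurable *scale* $\mu_u(x)\ge|z_u(x)|$, with equality at the outputs. Call $v$ *soft* if $\mu_v>|z_v|$, and *live* if it is soft or $z_v>0$. The default choice is $\mu=|z|$, for which no neuron is soft. Larger scales are useful for pre-activations near zero.

**Definition 1.** The *influence* of a live neuron $v$ on $u$ is
$$h_{uv}(x)=|J_{uv}|\,\mu_v/\mu_u .$$
If $v$ is not live, $h_{uv}=0$. The *end-to-end sensitivity* of $v$ is $\bar h_v(x)=\max_uh_{uv}(x)$.

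**Definition 2.** An input is *admissible* if $\sum_{v\in V^\ell}h_{uv}\le\kappa^\ell$ for all $\ell$ and $u$, and if $\beta_u:=\sum_{v\text{ soft}}h_{uv}$ is at most $1/4$ for hidden $u$ and at most $\varepsilon/4$ for outputs $u$.

The numbers $\kappa^\ell$ take the place of $\Delta^{\ell\to}$. With default scales, (2) implies admissibility for $\kappa^\ell=\Delta^{\ell\to}$ (Lemma 12). Our first result holds for arbitrary scores.

**Theorem 2.** *Algorithm 1 returns a pruning of size at most $41\Lambda B$. On any fixed admissible input $x$, it fails with probability at most*
$$\frac\delta4+\frac{36R(x)}\varepsilon,\qquad\text{where }R(x)=\sum_v(\bar h_v(x)-s_v)_+ .$$

The scores therefore need not dominate every sensitivity. It suffices that their total shortfall $R(x)$ is usually small, and the next procedure ensures this for any distribution.

> **Algorithm 2 (Calibrate).** Start with $s_v=1/|V^\ell|$ for $v\in V^\ell$. For $t=1,2,\dots$:
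> 1. Draw $x_t\sim\mathcal D$. If $x_t\in\mathcal X_0$, set $s_v\leftarrow\max\{s_v,\bar h_v(x_t)\}$ for all $v$.
> 2. Stop if $t\ge150\,T/(\varepsilon\delta)$, where $T$ is the current total score.

**Theorem 3 (Main theorem).** *Let $\mathcal D$ be any distribution, and let $\mathcal X_0$ be a set of admissible inputs with $\mathcal D(\mathcal X_0)\ge1-\delta/4$. Algorithm 2 stops after $O(T/(\varepsilon\delta))$ inputs. With its scores, Algorithm 1 returns an $(\varepsilon,\delta)$-accurate pruning of size*
$$O\big(B\,(\varepsilon^{-2}\log(2k/\delta)+\log B)\big).$$

**Corollary 4.** *Suppose (2) holds with probability at least $1-\delta/4$. An $(\varepsilon,\delta)$-accurate pruning of size*
$$O\big(B_0\,(\varepsilon^{-2}\log(2k/\delta)+\log B_0)\big)\tag{3}$$
*can be obtained in either of the following ways.*

*(a) With no further assumption, by Algorithms 2 and 1. Here $S^\ell$ refers to the batch drawn by Algorithm 2.*

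*(b) Under (A), from $\lceil K'\log(4\eta/\delta)\rceil$ inputs, by sampling in proportion to $\sigma_v$. As in (1), the constant depends on $K$.*

By Cauchy–Schwarz, $B_0\le L\sum_\ell(\Delta^{\ell\to})^2S^\ell$. So whenever (1) is smaller than the trivial bound $\eta$, (3) improves it by a factor $\Omega(L)$. Part (b) achieves this with the same hypotheses, batch and sampling distribution as (1).

## 3 Optimal Layer Importance

In our analysis, layer $\ell$ contributes variance $O(\kappa^\ell T^\ell/m^\ell)$. For a fixed budget, the sum of these terms is smallest when $m^\ell\propto\sqrt{\kappa^\ell T^\ell}$, which is the allocation rule of Neyman (1934). In the parameters of (1), the importance of layer $\ell$ is thus $\Delta^{\ell\to}\sqrt{S^\ell}$. The next theorem shows that no method of choosing a pruning improves on the resulting total.

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\delta\le1/32$, $D_1\ge\dots\ge D_{L-1}\ge1$ and $S_1,\dots,S_{L-1}>0$. Put $B_*=(\sum_\ell D_\ell\sqrt{S_\ell})^2$ and suppose that*
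$$\min_\ell S_\ell\ge\sqrt{kB_*}\,\Big(\sum_\ell D_\ell\Big)\varepsilon^{-2}\log(k/\delta).\tag{4}$$
*Then there are an $L$-layer network with $k$ outputs and an input distribution such that:*

1. *(2) holds on the whole support with $\Delta^{\ell\to}\le2D_\ell$, and $S^\ell\le S_\ell$ for every batch;*
2. *every $(\varepsilon,\delta)$-accurate pruning has size $\Omega(B_*\varepsilon^{-2}\log(k/\delta))$.*

Every profile satisfies (4) once all $S_\ell$ are multiplied by a large enough common factor. The theorem also bounds the worst-case size of a random pruning, because an accurate random pruning has an accurate realization.

## 4 Results

We now show that the remaining costs in Theorem 3 are necessary, and compare the theorem with (1) on two families of networks. All of our results are theoretical.

### 4.1 The Logarithmic Term and the Batch Size

**Proposition 6.** *Let $\varepsilon<1/3$ and $\delta\le1/5$. For all large $n$ there are a three-layer network with one output and a distribution, with $B_0=O(n)$, for which every $(\varepsilon,\delta)$-accurate pruning has size at least $\frac18n\log_2n$.*

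Together with Theorem 5, this shows that (3) is the optimal worst-case size, up to a constant, for small $\varepsilon,\delta$ and all sufficiently large $B_0$.

Without (A), our batch is larger than the logarithmic batch in (1). This is also unavoidable.

**Proposition 7.** *Let $\varepsilon<1/2$, $\delta\le1/16$ and $T_0\ge1$. For every $n$ there are a two-layer network of width $n+1$ and a family of distributions, with $\kappa^1=1$ and $T=O(T_0)$, such that the following holds. Any procedure that sees at most $T_0/(16\varepsilon\delta)$ inputs and retains at most $n/2$ neurons fails with probability at least $2\delta$ on some distribution in the family.*

### 4.2 Cancellation That Does Not Compound

Take hidden layers of even width $n$, with first-layer activations in $[0.9,1.1]$. Let every row of $W^2,\dots,W^L$ be the same vector $w$, with half its entries equal to $4/n$ and half equal to $-2/n$. Then $\Delta^\ell\ge3$ for $\ell\ge2$, so the expression in (1) is at least $9^{L-2}$.

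On the other hand, all pre-activations lie in $[0.7,1.3]$, and $J_{uv}=w_v$ whenever $u$ is in a later layer than $v$. Hence $h_{uv}\le7/n$, and $B\le49L^2$. The gap between the two bounds is exponential in the depth.

### 4.3 Pre-activations Near Zero

An exact cancellation $z_u^+=z_u^->0$ violates (2) for every finite $\Delta^\ell$. The next statement allows such cancellations on every input.

**Proposition 8.** *Fix $\Gamma\ge1$ and let $\gamma=\min\{1/(4\Gamma^2L),\sqrt{\varepsilon/(4\Gamma^2L)}\}$. Suppose that, with probability at least $1-\delta/4$, all of the following hold:*

- *$|z_v|\le\Gamma$ and $|J_{uv}|\le\Gamma/|V^\ell|$ for all hidden $v\in V^\ell$ and all $u$;*
- *every output has magnitude at least $1$;*
- *at most a fraction $\Gamma\gamma$ of each hidden layer has $|z_v|<\gamma$.*

*Then Theorem 3 applies with $B=O_\Gamma(L^4+L^3/\varepsilon)$.*

*Proof.* Take $\mu_v=\max\{|z_v|,\gamma\}$ at hidden neurons. Then $h_{uv}\le\Gamma^2/(\gamma|V^\ell|)$, so we may take $\kappa^\ell=\Gamma^2/\gamma$, and $T^\ell\le\kappa^\ell$. Also $\beta_u\le L\Gamma^2\gamma^2/\mu_u$, which meets both requirements of Definition 2. Finally $B\le L^2\Gamma^4/\gamma^2$. ∎

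### 4.4 Discussion

Like (1), our upper bounds take a high-probability bound on cancellation as an input, namely the numbers $\kappa^\ell$. Theorem 5 concerns deletion and nonnegative rescaling, and does not cover retraining of individual weights. Its distributions need not satisfy (A) with universal constants, so it matches the distribution-free statement in Corollary 4(a).

## 5 Conclusion

Treating the whole network as one sampling problem gives a filter pruning guarantee with fewer filters and weaker assumptions. In the parameters of Liebenwein et al., the cost of pruning is governed by $(\sum_\ell\Delta^{\ell\to}\sqrt{S^\ell})^2$, and independent sampling attains the worst-case optimum. Whether retraining can lower this cost remains open.

## A Related Work

**Sensitivity sampling.** Sampling by sensitivity goes back to Langberg and Schulman (2010). Baykal et al. (2019a) introduced empirical sensitivity and the ratios $\Delta^\ell$ for weight pruning, and Baykal et al. (2019b) gave norm-wise bounds using layer condition numbers. The closest work to ours is Liebenwein et al. (2020), whose objective and sampler we adopt.

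**Other structured pruning guarantees.** Mussay et al. (2020) and Tukan et al. (2022) construct data-independent coresets layer by layer. Ye et al. (2020) and El Halabi et al. (2022) analyze greedy selection in squared error, with rates that depend on geometric or spectral properties of the activations. Wang et al. (2026) obtain width-independent compression for analytic activations in low input dimension. Ferré et al. (2026) bound from below the initial width needed to prune a random network to a given target. These results concern different guarantees from (1).

**Error propagation.** Arora et al. (2018) use interlayer Jacobians to analyze compression noise. Nagarajan and Kolter (2019) preserve activation patterns by an induction over layers that uses Jacobians and pre-activation margins. Our proof builds on both ideas. Influence is a relative, multi-output form of the activation-times-gradient score of Molchanov et al. (2017). Daniely and Granot (2019) compose unbiased estimators across layers. Shamir (2026) controls the variance accumulated by neuron sampling under norm constraints, with refitted weights and additive error.

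## B Analytical Details

We prove Theorem 2. Fix an admissible input $x$, and write $\chi_v=\mathbf 1[z_v>0]$ and $e_v=(\bar h_v-s_v)_+$.

We first study a *surrogate* network in which every non-soft neuron keeps its original activation state. It is defined by $\tilde z^1=z^1$ and
$$\tilde a_v=\begin{cases}\phi(\tilde z_v)&v\text{ soft},\\ \chi_v\tilde z_v&\text{otherwise},\end{cases}\qquad\tilde z_u=\sum_{v\in V^\ell}w_{uv}c_v\tilde a_v\quad(u\in V^{\ell+1}).$$
These values are defined for all neurons, retained or not. Put $r_v=\tilde a_v-\chi_v\tilde z_v$. Then $r_v=0$ unless $v$ is soft. For soft $v$, $r_v$ equals $(-\tilde z_v)_+$ if $z_v>0$ and $(\tilde z_v)_+$ otherwise, so $|r_v|\le|\tilde z_v-z_v|$.

**Lemma 9.** *For every $u$, $\ \tilde z_u-z_u=\sum_vJ_{uv}\big((c_v-1)\tilde a_v+r_v\big)$.*

*Proof.* We have $c_v\tilde a_v-a_v=(c_v-1)\tilde a_v+r_v+\chi_v(\tilde z_v-z_v)$. Multiply by $W^{\ell+1}$ and unroll the resulting linear recursion, starting from $\tilde z^1-z^1=0$. ∎

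Only live $v$ contribute to this sum. If $\mu_u=0$, admissibility forces $J_{uv}=0$ for all live $v$, so $\tilde z_u=z_u$. Hence $\xi_u=|\tilde z_u-z_u|/\mu_u$ is always finite, and
$$|J_{uv}\tilde a_v|/\mu_u\le h_{uv}(1+\xi_v).\tag{5}$$
Let $y_{uv}$ be $J_{uv}\tilde a_v/\mu_u$ clipped to magnitude at most $2\min\{h_{uv},s_v\}$, and define
$$M_u=\sum_vy_{uv}(c_v-1).$$

**Lemma 10.** *For every $u$ and $\tau\in(0,1]$,*
$$\mathbb P(|M_u|>\tau/2)\le2e^{-\tau^2\Lambda},\qquad\mathbb E\big(|M_u|-\tfrac12\big)_+\le e^{-\Lambda/2}.$$

*Proof.* Reveal the draws one at a time, in order of layer. The numbers $y_{uv}$ for $v\in V^\ell$ are determined by the earlier layers, and they vanish when $\pi_v=0$. So $M_u$ is a sum of martingale differences, where a draw $i$ in layer $\ell$ contributes
$$\frac1{m^\ell}\Big(\frac{y_{ui}}{\pi_i}-\sum_{v\in V^\ell}y_{uv}\Big).$$
This has magnitude at most $4T^\ell/m^\ell\le1/(10\Lambda)$. Since $y_{uv}^2\le4h_{uv}s_v$, the conditional variances sum to at most
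$$\sum_\ell\frac{4T^\ell}{m^\ell}\sum_{v\in V^\ell}h_{uv}\le\sum_\ell\frac{\sqrt{\kappa^\ell T^\ell}}{10\Lambda\sqrt B}=\frac1{10\Lambda}.$$
Theorem 1 at $t=\tau/2$ has exponent $10\Lambda\tau^2/(8(1+\tau/6))\ge\Lambda\tau^2$, which gives the first claim. By Cauchy–Schwarz, the expectation in the second claim is at most $(\mathbb EM_u^2\cdot2e^{-\Lambda})^{1/2}\le e^{-\Lambda/2}$. ∎

One random variable controls the remaining error at all neurons:
$$Q=\sum_v(1+|c_v-1|)\Big(2e_v+(s_v+e_v)\big(|M_v|-\tfrac12\big)_+\Big).$$

**Lemma 11.** *If $Q\le\varepsilon/4$, then $\xi_u\le|M_u|+1/2$ for hidden $u$, and $\xi_u\le|M_u|+\varepsilon/2$ for outputs $u$.*

*Proof.* By (5), clipping changes $J_{uv}\tilde a_v/\mu_u$ by at most
$$2(h_{uv}-s_v)_++h_{uv}(\xi_v-1)_+\le2e_v+(s_v+e_v)(\xi_v-1)_+ .$$
For soft $v$ we have
$$|J_{uv}r_v|/\mu_u\le h_{uv}\xi_v\le h_{uv}+(s_v+e_v)(\xi_v-1)_+ .$$
Lemma 9 therefore gives
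$$\xi_u\le|M_u|+\beta_u+\sum_{v\text{ in earlier layers}}(1+|c_v-1|)\big(2e_v+(s_v+e_v)(\xi_v-1)_+\big).$$
Now induct on the layer of $u$. By the induction hypothesis, $(\xi_v-1)_+\le(|M_v|-\frac12)_+$ in earlier layers, so the last sum is at most $Q$. The bounds on $\beta_u$ in Definition 2 complete the step. ∎

*Proof of Theorem 2.* The size is at most $\sum_\ell m^\ell\le41\Lambda B$. Consider three events:

1. $Q\le\varepsilon/4$;
2. $|M_v|\le1/2$ for every retained $v$;
3. $|M_u|\le\varepsilon/2$ for every output $u$.

Suppose all three occur. By Lemma 11, each retained non-soft neuron has $|\tilde z_v-z_v|\le|z_v|$, and so $\phi(\tilde z_v)=\chi_v\tilde z_v$. Thus $c_v\tilde a_v=c_v\phi(\tilde z_v)$ for every $v$. By induction on the layer, the pruned network and the surrogate have the same pre-activations. Lemma 11 gives $\xi_u\le\varepsilon$ at the outputs, so the pruning does not fail.

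It remains to bound the probabilities. The variable $M_v$ depends only on layers before that of $v$, so it is independent of $c_v$. Using $\mathbb E|c_v-1|\le2$, $T\le B$ and Lemma 10, we get
$$\mathbb EQ\le9R(x)+3Be^{-\Lambda/2}.$$
Since $Be^{-\Lambda/2}\le\varepsilon\delta/1000$, Markov's inequality shows that event 1 fails with probability at most $36R(x)/\varepsilon+0.012\,\delta$. By the same independence, event 2 fails with probability at most
$$\sum_v\mathbb P(c_v>0)\cdot2e^{-\Lambda}\le82\Lambda Be^{-\Lambda}\le82Be^{-\Lambda/2}\le0.082\,\delta .$$
Event 3 fails with probability at most $2ke^{-\varepsilon^2\Lambda}\le\delta/8$. The three multiples of $\delta$ sum to less than $\delta/4$. ∎

## C The Main Compression Theorem

*Proof of Theorem 3.* Scores in layer $\ell$ never exceed $\kappa^\ell$, so the stopping time $\tau$ is bounded. Let $T_t$ and $R_t$ denote the total score and the shortfall function after $t$ inputs. By minimality, $\tau\le1+150\,T_\tau/(\varepsilon\delta)$. Define
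$$\omega_t=\mathbb E_{x\sim\mathcal D}\big[\mathbf 1_{\mathcal X_0}(x)\min\{1,36R_t(x)/\varepsilon\}\big],\qquad Y_t=\min\{1,36(T_t-T_{t-1})/\varepsilon\}.$$
The sequence $\omega_t$ is nonincreasing. Since $T_t-T_{t-1}=\mathbf 1_{\mathcal X_0}(x_t)R_{t-1}(x_t)$, the conditional mean of $Y_t$ is $\omega_{t-1}$.

The inequality $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\sum_{i\le t}(\omega_{i-1}/2-Y_i)$ is a supermartingale. At time $\tau$, its exponent is at least
$$Z=\tau\omega_\tau/2-36T_\tau/\varepsilon .$$
Optional stopping gives $\mathbb EZ_+\le\mathbb Ee^Z\le1$. By the stopping rule and $T_\tau\ge1$,
$$\omega_\tau\le\frac{72T_\tau}{\varepsilon\tau}+\frac{2Z_+}\tau\le0.48\,\delta+\frac{\delta Z_+}{75}.$$
Hence $\mathbb E\omega_\tau\le\delta/2$.

Apply Theorem 2 conditionally on the batch. The failure probability is at most $\mathcal D(\mathcal X_0^c)+\delta/4+\mathbb E\omega_\tau\le\delta$. The size bound follows from $\Lambda=O(\varepsilon^{-2}\log(2k/\delta)+\log B)$. ∎

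**Lemma 12.** *With default scales, if $x$ satisfies (2), then for all $u$ and $\ell$,*
$$\sum_{v\in V^\ell}h_{uv}\le\Delta^{\ell\to},\qquad h_{uv}\le\Delta^{\ell\to}G_v\quad(v\in V^\ell).$$

*Proof.* If $z_u=0$, then (2) shows that no active neuron has a nonzero weight into $u$, so all $h_{uv}$ vanish. Assume $z_u\ne0$. For $u\in V^{\ell+1}$ we have $h_{uv}=|w_{uv}|a_v/|z_u|$, and (2) gives both claims with $\Delta^\ell$ in place of $\Delta^{\ell\to}$.

For later $u$, the identity $J_{uv}=\sum_{i\in V^{\ell+1}}J_{ui}\chi_iw_{iv}$ gives $h_{uv}\le\sum_{i\in V^{\ell+1}}h_{ui}h_{iv}$. By downward induction on $\ell$, $\sum_ih_{ui}\le\Delta^{(\ell+1)\to}$. Both claims follow from the one-layer bounds on $h_{iv}$. ∎

*Proof of Corollary 4.* Let $\mathcal X_0$ be the set where (2) holds, and take $\kappa^\ell=\Delta^{\ell\to}$.

(a) Lemma 12 gives $T^\ell\le1+\Delta^{\ell\to}S^\ell\le2\Delta^{\ell\to}S^\ell$. So $B\le2B_0$, and Theorem 3 applies.

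(b) Take $s_v=K\Delta^{\ell\to}\sigma_v$, so that $B=KB_0$. By (A) and a union bound, $K\sigma_v\ge G_v^*$ for all $v$, except with probability $\eta e^{-|\mathcal S|/K'}\le\delta/4$. On that event, Lemma 12 gives $R(x)=0$ almost everywhere on $\mathcal X_0$. By Theorem 2, the total failure probability is at most $3\delta/4$. ∎

## D Extension to Convolutions

Let a filter $v$ consist of at most $P$ scalar units that share the multiplier $c_v$, and let $k$ count scalar outputs. Define the scales, the surrogate, $\beta_u$ and $\xi_u$ for units as before. For a filter, put $h_{uv}=\sum_{i\in v}h_{ui}$ and $\xi_v=\max_{i\in v}\xi_i$.

The coefficient of $c_v-1$ in Lemma 9 becomes $\sum_{i\in v}J_{ui}\tilde a_i$. It satisfies (5), and we clip it as before to define $M_u$. Reading $|M_v|$ as $\max_{i\in v}|M_i|$ in $Q$, Lemmas 10 and 11 hold for units with the same proofs. The two estimates involving $M_v$ in the proof of Theorem 2 gain a factor $P$, which is absorbed by replacing $B$ with $PB$ in $\Lambda$. Theorem 3 therefore holds with $\log(PB)$ in place of $\log B$.

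## E Lower Bound Details

### E.1 Proof of Theorem 5

We first treat one output. Let $\delta\le1/8$ and put
$$\nu=4\cdot10^6\,\varepsilon^2/\log(1/\delta).$$
Then $\nu=O(\varepsilon^2)$, and $\nu\le1$ for small $\varepsilon_0$. In place of (4), assume
$$\min_\ell S_\ell\ge10\sqrt{B_*}\sum_\ell D_\ell/\nu .\tag{6}$$
This implies $S_\ell\ge100$. We show that every accurate pruning has size greater than $B_*/(128\nu)$. Given a smaller pruning, we will perturb the input distribution slightly so that the true output rises while the pruned output cannot.

**The network.** Let $n_\ell=\lceil D_\ell\sqrt{B_*/S_\ell}/\nu\rceil$. The number being rounded is at least $1$, so rounding at most doubles it. Hence
$$\sum_\ell\frac{D_\ell^2}{n_\ell}\le\nu,\qquad\sum_\ell n_\ell S_\ell\ge\frac{B_*}\nu,\qquad\frac{D_\ell^2}{n_\ell^2}\ge\frac{\nu^2S_\ell}{4B_*}.\tag{7}$$
Choose even integers $d_\ell$ with $S_\ell/8\le d_\ell^2\le S_\ell/2$. Set $D_L=1$ and $\lambda_\ell=D_\ell/D_{\ell+1}\ge1$.

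Assign to layer $\ell$ a collection of $n_\ell$ checkerboards of size $d_\ell\times d_\ell$. An input selects one cell $(r,s)$ on each board. Its coordinates are the constant $1$ and, for each board, the $2d_\ell$ *control bits* $\mathbf 1[r\ne i]$ and $\mathbf 1[s\ne j]$. Each control bit of a board in layer $\ell$ is copied through layers $1,\dots,\ell-1$ by a chain of neurons with unit weights.

Layer $\ell$ also contains two *carriers*, with pre-activations $p_\ell$ and $q_\ell$, where $p_1=q_1=1$. For each black cell $(i,j)$ of each of its boards, it contains a *gate* with pre-activation
$$p_\ell-H\big(\mathbf 1[r\ne i]+\mathbf 1[s\ne j]\big),$$
where $H$ is large. This is a linear function of the previous layer. Set
$$\bar p_\ell=\tfrac12\phi(p_\ell)+\frac1{n_\ell}\sum_{\text{gates }v\in V^\ell}a_v,\qquad\bar q_\ell=\phi(q_\ell),$$
$$p_{\ell+1}=\tfrac{\lambda_\ell+1}2\bar p_\ell-\tfrac{\lambda_\ell-1}2\bar q_\ell,\qquad q_{\ell+1}=\tfrac{\lambda_\ell+1}2\bar q_\ell-\tfrac{\lambda_\ell-1}2\bar p_\ell .\tag{8}$$
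The output is $p_L$.

**The distribution.** Let $\frac12+\zeta_\ell$ be the fraction of boards in layer $\ell$ whose selected cell is black. While the carriers lie in $(0,H)$, a gate is active exactly when its cell is selected. In that case
$$\bar p_\ell=p_\ell(1+\zeta_\ell),\qquad\bar q_\ell=q_\ell .\tag{9}$$
From now on, $p_\ell$ and $q_\ell$ denote the solution of (8) and (9), which is defined for every input. It satisfies
$$p_\ell+q_\ell-2=\sum_{i<\ell}p_i\zeta_i,\qquad D_\ell(p_\ell-q_\ell)=\sum_{i<\ell}D_ip_i\zeta_i .\tag{10}$$
Call an input *typical* if both sums have magnitude at most $\sqrt\varepsilon$ for all $\ell\le L$. On typical inputs $|p_\ell-1|,|q_\ell-1|\le\sqrt\varepsilon\le1/4$, so these are the true values in the network.

Let $\mathcal U$ select all cells uniformly and independently. Let $\mathcal D$ be $\mathcal U$ conditioned on being typical. Lemma 15 below shows that this event has probability close to $1$.

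**Lemma 13.** *For large $H$, typical inputs satisfy (2) with $\Delta^{\ell\to}\le2D_\ell$. Every batch of typical inputs has $S^\ell\le S_\ell$.*

*Proof.* Wherever a gate contributes, the first carrier contributes a term of the same sign that is at least $n_\ell/2$ times as large. So each of the $n_\ell d_\ell^2/2$ gates has $G_v\le2/n_\ell$, and together they contribute at most $S_\ell/2$. Every other neuron contributes at most $1$. By (6), the number of other neurons is at most
$$2+2\sum_jn_jd_j\le2+2\sqrt{2B_*}\sum_jD_j/\nu\le S_\ell/2 .$$

Next consider the ratio $(z^++z^-)/|z|$ in layer $\ell+1$. For a carrier, an active gate or the output, it equals $1+(\lambda_\ell-1)\bar q_\ell/p_{\ell+1}$ or $1+(\lambda_\ell-1)\bar p_\ell/q_{\ell+1}$. By (8), both $\bar p_\ell$ and $\bar q_\ell$ lie between $p_{\ell+1}$ and $q_{\ell+1}$. The latter two are at least $3/4$ and differ by at most $1/(4D_{\ell+1})$. So the ratio is at most
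$$\lambda_\ell+\frac{\lambda_\ell-1}{3D_{\ell+1}}=\lambda_\ell\Big(1+\frac1{3D_{\ell+1}}-\frac1{3D_\ell}\Big).$$
For an inactive gate, the ratio is at most $1+1/(3L)$ once $H$ is large. Copying neurons satisfy (2) with constant $1$. Multiplying over layers and telescoping gives $\Delta^{\ell\to}\le e^{2/3}D_\ell\le2D_\ell$. ∎

**A small pruning.** Fix a pruning of size at most $B_*/(128\nu)$. Call a board *sparse* if fewer than $d_\ell^2/8$ of its gates are retained, and let $n_\ell'$ count the sparse boards in layer $\ell$. Each other board retains at least $S_\ell/64$ gates, so (7) gives
$$\sum_\ell n_\ell'S_\ell\ge B_*/(2\nu).\tag{11}$$
Partition each board into $d_\ell^2/4$ tiles of size $2\times2$. A tile is *free* if it contains no retained gate. A sparse board has at least $d_\ell^2/8$ free tiles.

Let $\hat p_\ell,\hat q_\ell$ be the carrier pre-activations in the pruned network, whether or not the carriers are retained. When $\hat p_\ell=t$, a board with selected cell $(r,s)$ contributes
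$$\psi(t;r,s)=\frac1{n_\ell}\sum_{(i,j)\text{ black}}c_{ij}\,\phi\big(t-\alpha_i\mathbf 1[r\ne i]-\alpha_j'\mathbf 1[s\ne j]\big)$$
to the pruned value of $\bar p_\ell$. Here $\alpha_i,\alpha_j'\ge0$ are constants determined by the multipliers along the copying chains. The function $\psi$ is nondecreasing in $t$.

**Lemma 14.** *For every $t$, every free tile contains a white cell $I$ and a black cell $I'$ with $\psi(t;I')\le\psi(t;I)$.*

*Proof.* A retained gate lies outside the tile's rows or outside its columns. On the tile, its term therefore depends on at most one of $r$ and $s$. Such a term has the same sum over the two black cells as over the two white cells. The same is then true of $\psi$, and the claim follows. ∎

**The coupling.** Put $\rho_\ell=1000\,\varepsilon D_\ell/(\nu n_\ell)$. By (7), $\sum_\ell D_\ell\rho_\ell\le1000\,\varepsilon\le1$. We generate two inputs $x,x'$ layer by layer.

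On each sparse board of layer $\ell$, apply Lemma 14 with $t=\hat p_\ell(x)$ to fix a pair $(I,I')$ in every free tile. This value of $t$ is determined by the earlier layers. Then, independently on each board, draw the cell of $x$ uniformly. If it is one of the chosen white cells $I$, then with probability $\rho_\ell$ let $x'$ select its partner $I'$. Call this a *move*. In all other cases $x'$ selects the same cell as $x$.

We claim that $\hat p_\ell(x')\le\hat p_\ell(x)$ and $\hat q_\ell(x')\ge\hat q_\ell(x)$ for all $\ell$. If this holds at layer $\ell$, then Lemma 14 and the monotonicity of $\psi$ show that each board contributes no more on $x'$ than on $x$. The signs in (8) then give the claim at layer $\ell+1$. In particular,
$$\hat f(x')\le\hat f(x)\quad\text{always}.\tag{12}$$

The input $x$ has law $\mathcal U$. Let $\mathcal U'$ be the law of $x'$. Given the earlier layers of both inputs, the cells of $x'$ in layer $\ell$ are independent. Each has density in $[1-\rho_\ell,1+\rho_\ell]$ relative to the uniform law, and hence relative entropy at most $\rho_\ell^2$. Convexity and the chain rule give
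$$\mathrm{KL}(\mathcal U'\,\|\,\mathcal U)\le\sum_\ell n_\ell\rho_\ell^2\le10^6\varepsilon^2/\nu=\tfrac14\log(1/\delta).\tag{13}$$

**Lemma 15.** *With probability $1-O(\varepsilon)$, both inputs are typical and $f(x')-f(x)\ge3\varepsilon$. The implied constant is absolute.*

*Proof.* For either input, given the past, $\zeta_i$ has mean in $[0,\rho_i]$ and variance at most $1/(4n_i)$. Let $\gamma_i$ be predictable coefficients with $|\gamma_i|\le\Gamma D_i$. The sum $\sum_i\gamma_i\zeta_i$ has total drift at most $1000\,\Gamma\varepsilon$ in absolute value, and by (7) its martingale part has variance at most $\Gamma^2\nu/4$. Doob's inequality gives
$$\mathbb E\max_\ell\Big|\sum_{i<\ell}\gamma_i\zeta_i\Big|^2=O(\Gamma^2\varepsilon^2).\tag{14}$$
In each use of (14), we set the coefficients to zero once a sum in (10) has exceeded $\sqrt\varepsilon$ in magnitude.

First take $\gamma_i=p_i$ and $\gamma_i=D_ip_i$, with $\Gamma=2$. By Markov's inequality, each input is typical with probability $1-O(\varepsilon)$. On a typical input, (10) gives
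$$f=1+\tfrac12\sum_i(1+D_i)\zeta_i+\tfrac12\sum_i(1+D_i)(p_i-1)\zeta_i .$$
By (14) with $\Gamma=\sqrt\varepsilon$, the last term has magnitude at most $\varepsilon$ for both inputs, except with probability $O(\varepsilon)$. Since $\zeta_i(x')\ge\zeta_i(x)$, we then have
$$f(x')-f(x)\ge Z/2-2\varepsilon,\qquad Z=\sum_iD_i\big(\zeta_i(x')-\zeta_i(x)\big).$$

A move in layer $\ell$ adds $D_\ell/n_\ell\le\nu$ to $Z$. The conditional probability of a move on a given board does not depend on the past, so the moves are independent. On a sparse board this probability is at least $\rho_\ell/8$. By (7) and (11),
$$1000\,\varepsilon\ge\mathbb EZ\ge\frac{125\,\varepsilon}\nu\sum_\ell n_\ell'\frac{D_\ell^2}{n_\ell^2}\ge\frac{125}8\,\varepsilon .$$
Also $\operatorname{Var}Z\le\nu\,\mathbb EZ=O(\varepsilon^3)$. By Chebyshev's inequality, $Z\ge10\varepsilon$ with probability $1-O(\varepsilon)$. ∎

**One output.** Let $F$ be the set of typical inputs on which the pruning fails. If $x,x'$ are typical and neither lies in $F$, then (12) gives
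$$f(x')-f(x)\le\varepsilon\big(f(x)+f(x')\big)\le2.5\,\varepsilon .$$
Lemma 15 therefore implies $\mathcal U(F)+\mathcal U'(F)\ge7/8$ for small $\varepsilon_0$.

Suppose the pruning is $(\varepsilon,\delta)$-accurate. Then $\mathcal U(F)\le\mathcal D(F)\le\delta\le1/8$, so $\mathcal U'(F)\ge3/4$. The data processing inequality for the event $F$ gives
$$\mathrm{KL}(\mathcal U'\,\|\,\mathcal U)\ge\tfrac34\log(1/\delta)-\log2>\tfrac14\log(1/\delta),$$
which contradicts (13).

**Several outputs.** Now let $\delta\le1/32$ and assume (4). Take $k$ disjoint copies of the construction, with independent inputs, built for sensitivities $S_\ell/k$ and failure probability $4\delta/k\le1/8$. Condition (4) implies (6) for each copy. Lemma 13 gives part 1 of the theorem.

Suppose an accurate pruning fails on copy $i$ with probability $\delta_i$. Then $\prod_i(1-\delta_i)\ge1-\delta$, so $\sum_i\delta_i\le2\delta$. At least $k/2$ copies therefore have $\delta_i\le4\delta/k$. Each of them retains $\Omega\big((B_*/k)\,\varepsilon^{-2}\log(k/(4\delta))\big)$ neurons. Since $\log(k/(4\delta))\ge\frac12\log(k/\delta)$, part 2 follows. ∎

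### E.2 Proof of Proposition 6

The input consists of the constant $1$ and $n$ groups of $2n$ bits. Under $\mathcal P$, each group independently has $n$ ones in uniformly random positions. To sample from $\mathcal D$, draw from $\mathcal P$ and then, with probability $1/2$, set a uniformly chosen group to zero.

The first layer copies the input. The second contains a constant neuron and, for each group, a neuron with pre-activation $1-\frac2n(\text{sum of its bits})$. The output is the sum of the second layer's activations. It equals $2$ if a group was zeroed and $1$ otherwise. We may take $\Delta^1=3$ and $\Delta^2=1$, and we have $S^1\le2n+1$ and $S^2\le n+1$. So $B_0=O(n)$.

Suppose fewer than $\frac18n\log_2n$ neurons are retained. Then there is a set $\mathcal G$ of at least $n/2$ groups that each retain at most $\frac14\log_2n$ bits. For $g\in\mathcal G$, let $E_g$ be the event that all retained bits of $g$ are zero. These events are independent under $\mathcal P$, and for large $n$,
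$$\mathcal P(E_g)\ge4^{-\frac14\log_2n}=n^{-1/2}.$$

Let $\mathcal P'$ be obtained from $\mathcal P$ by zeroing a uniform group in $\mathcal G$. On the retained bits, its density relative to $\mathcal P$ is $|\mathcal G|^{-1}\sum_{g\in\mathcal G}\mathbf 1_{E_g}/\mathcal P(E_g)$. This has variance at most $2/\sqrt n$, so the two laws of the retained bits are at total variation distance $o(1)$.

Both laws have weight at least $1/4$ in $\mathcal D$, and they require outputs in disjoint intervals because $\varepsilon<1/3$. Any function of the retained bits therefore fails with probability at least $1/4-o(1)>1/5$. ∎

### E.3 Proof of Proposition 7

Let $f(x)=\sum_{j=0}^n\phi(x_j)$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis. Put $m=\lceil T_0/\varepsilon\rceil$, and choose $j_1,\dots,j_m$ independently and uniformly from $\{1,\dots,n\}$. Given these indices, the input is $\mathbf e_0$ with probability $1-8\delta$. Otherwise it is $\mathbf e_0+4\varepsilon\mathbf e_{j_i}$ for a uniform $i$. We may take $\kappa^1=1$, and $T\le2+4\varepsilon m=O(T_0)$.

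A fixed $i$ is never drawn in the batch with probability at least $1/2$. In that case $j_i$ is independent of the pruning, so neuron $j_i$ is deleted with probability at least $1/2$. The fraction $\theta$ of indices $i$ whose neuron is deleted thus has mean at least $1/4$.

For each such $i$, the pruned network has the same output on $\mathbf e_0$ and on $\mathbf e_0+4\varepsilon\mathbf e_{j_i}$. Since $(1-\varepsilon)(1+4\varepsilon)>1+\varepsilon$, it fails on at least one of them. Its failure probability is therefore at least $\min\{1-8\delta,8\delta\theta\}=8\delta\theta$. This has mean at least $2\delta$, so some choice of $j_1,\dots,j_m$ gives the claim. ∎
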